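# A SHORT PROOF OF THE LEARNABILITY OF SIMPLE DETERMINISTIC FINITE-MEMORY AUTOMATA VIA QUERIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Sakamoto (1998) that simple deterministic finite-memory automata are exactly learnable from membership and equivalence queries, including its time bound. The learner guesses the end of each transition and, for each state, the register to be overwritten. Tracing a counterexample, with one transposition of symbols per step, refutes one of these guesses. Counting the guesses gives both termination and the running time $O(m^4n^3)$, where $m$ is the greatest length of a counterexample and $n$ is the number of states of the minimum DFA for the target restricted to $m$ symbols. The original bound is this quantity multiplied by the running time of Angluin's algorithm.

## 1. Introduction

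Angluin (1987) showed that deterministic finite automata (DFAs) can be learned in polynomial time from membership and equivalence queries. Kaminski and Francez (1994) introduced *finite-memory automata*, which read strings over an infinite alphabet and store finitely many symbols in registers. Sakamoto (1998) studied the learning of deterministic finite-memory automata whose registers are initially empty, called *simple DFMAs*.

His main result has two parts. Theorem 3.16 of his paper states that simple DFMAs are exactly learnable. Theorem 3.17 bounds the time by $O(m^4n^3t_{m,n})$, with $m$ and $n$ as above and $t_{m,n}$ the time Angluin's algorithm takes to learn the $n$-state DFA. The first part alone could be obtained by submitting all automata in turn, so the time bound is essential. His argument makes the DFA of an observation table closed under permutations, converts it to a DFMA, and transfers agreement on a finite alphabet to the infinite one.

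Several learners for related models have appeared since. Howar, Steffen, Jonsson and Cassel (2012) learn canonical register automata. The recent algorithms of Dierl et al. (2024) and Fiterău-Broștean et al. (2026) use classification trees, symbolic decision trees, and several closedness and consistency conditions. The shortest correctness proof we know is that of Moerman et al. (2017) for nominal automata. It relies on least supports and the nominal Myhill–Nerode theorem, and it measures progress by the orbits, supports and local symmetries of an infinite observation table; see also Fujinami (2026). These learners produce more succinct models than DFMAs. To deduce Sakamoto's theorem from them, one would still have to convert their hypotheses and bound their cost in terms of $m$ and $n$.

We prove both parts of the theorem directly from the definitions, with simple DFMAs as hypotheses and without the factor $t_{m,n}$. The proof has no observation table, no consistency condition, no conversion between models and no search over permutations. Its central point is that, if only strings with the same set of symbols are merged, each step of the hypothesis amounts to exchanging two symbols in the unread input and then replacing a prefix. Either operation can be checked by two membership queries.

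The ingredients have precedents.

- Tracing a counterexample to one false rule and discarding that rule is the method of Shapiro (1983), used for grammars by Ishizaka (1990).
- Replacing prefixes of a counterexample by representatives of states is due to Rivest and Schapire (1993).
- Pairwise separated representatives, with candidate ends for each transition, are used by Vaandrager et al. (2022).
- A symbol must be remembered if renaming it in a suffix changes membership. This is the *memorability* of Benedikt, Ley and Puppis (2010).

The closest earlier argument is the counterexample analysis of Howar et al. (2012), which combines prefix replacement with tests for memorability. What we add is the observation that, for DFMAs, one counter per state and the merging rule above make the remaining machinery unnecessary.

Section 2 gives the definitions. Section 3 contains the algorithm and the whole proof. Section 4 comments on the original argument and on the limits of the result.

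## 2. Preliminaries

We take the infinite alphabet to be $\Omega=\{1,2,3,\ldots\}$, so a number can name both a symbol and a register. Put $\Sigma_h=\{1,\ldots,h\}$, with $\Sigma_0=\emptyset$. The *range* $[w]$ of a string $w$ is the set of symbols occurring in it. We write $\varepsilon$ for the empty string, $\|X\|$ for the cardinality of $X$, and $\sharp\notin\Omega$ for the content of an empty register.

**DEFINITION 2.1.** (Kaminski and Francez (1994), Sakamoto (1998)) A *simple DFMA* $A$ with $k\ge1$ registers consists of a finite set $Q$ of states, an initial state $q_0$, a set $F\subseteq Q$ of final states, and maps $\varrho:Q\to\Sigma_k$ and $\delta:Q\times\Sigma_k\to Q$.

A *configuration* is a pair $(p,u)$, where $p\in Q$ and $u\in(\Omega\cup\{\sharp\})^k$ contains no symbol of $\Omega$ twice. On reading $a\in\Omega$ in $(p,u)$, the automaton *selects* a register $i$: the one holding $a$ if there is one, and $i=\varrho(p)$ otherwise. It writes $a$ into register $i$ and enters the state $\delta(p,i)$. The initial configuration is $(q_0,\sharp^k)$.

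Let $c\cdot w$ be the configuration reached from $c$ by reading $w$. Put $A(c,w)=1$ if its state is final, and $A(c,w)=0$ otherwise. When $c$ is initial we write $A(w)$, and $A$ *accepts* $w$ if $A(w)=1$.

A permutation of $\Omega$ acts symbol by symbol on strings and configurations, leaving states and $\sharp$ fixed. We need one standard fact about this action (cf. Kaminski and Francez (1994)).

**PROPOSITION 2.2.** *Let $A$ be a simple DFMA and $\pi$ a permutation of $\Omega$.*

1. *$A(\pi(c),\pi(w))=A(c,w)$ for all $c$ and $w$.*
2. *If $\pi$ fixes every symbol that $A$ holds after reading $s$, then $A(s\,\pi(w))=A(sw)$ for all $w$. In particular, $A(\pi(w))=A(w)$ for every $\pi$.*

PROOF. Reading $\pi(a)$ in $\pi(c)$ selects the same register as reading $a$ in $c$. Hence $\pi(c)\cdot\pi(a)=\pi(c\cdot a)$, and (1) follows by induction on $|w|$. For (2), apply (1) to the configuration reached on $s$, which $\pi$ fixes. □

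Fix an unknown target $A_*$ with $q$ states and $r$ registers, and write $L(w)=A_*(w)$. Let $R(s)$ be the set of symbols of $\Omega$ that the target holds after reading $s$. Then

$$R(s)\subseteq[s]\qquad\text{and}\qquad\|R(s)\|\le r. \tag{1}$$

A *membership query* on $w$ returns $L(w)$. An *equivalence query* on a simple DFMA $A$ returns an arbitrary *counterexample*, that is, a string $w$ with $A(w)\ne L(w)$, or reports that none exists. An operation on a symbol or an index takes unit time, and a query costs the time needed to write it.

## 3. Learnability of simple DFMAs

The algorithm alternates two procedures. BUILD forms a hypothesis from the current guesses, and REFUTE uses a counterexample to discard one guess. They share the following data.

- A list $S$ of strings, which serve as states. Initially $S=(\varepsilon)$.
- A number $\varrho(s)$ for each $s\in S$. Initially $\varrho(\varepsilon)=1$.
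- For each $s\in S$ and $i\in[s]\cup\{\varrho(s)\}$, a guess $\delta(s,i)\in S$ and a set $D(s,i)\subseteq S$ of discarded guesses. When the pair $(s,i)$ first arises, $\delta(s,i)$ is undefined and $D(s,i)$ is empty.

At any moment, $m$ denotes the greatest length of a counterexample received so far, or $1$ if that is larger.

**DEFINITION 3.1.** Strings $x$ and $y$ are *separated* if $L(xv)\neq L(yv)$ for some $v\in\Sigma_m^*$. The data are *sound* if the following conditions hold.

(a) Every $s\in S$ satisfies $\varrho(s)\le m$ and $\{1,\ldots,\varrho(s)-1\}\subseteq R(s)$.

(b) Every member of $D(s,i)$ is separated from $si$.

(c) Every entry of $S$ has range $\Sigma_h$ for some $h\le\min\{m,r+1\}$, and any two entries with the same range are separated.

The initial data are sound, and sound data remain sound when $m$ increases.

### 3.1. The procedure BUILD and its correctness

```
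For each s in S (including entries appended in this loop)
and each i in [s] ∪ {ϱ(s)} with δ(s,i) undefined do
    If some t in S has [t] = [si] and t ∉ D(s,i), then
        δ(s,i) := the first such t.
    Else
        Append si to S;  ϱ(si) := 1;  δ(s,i) := si.
Output the hypothesis A.
```

*Figure 1: Procedure BUILD*

The *hypothesis* $A$ has states $S$, initial state $\varepsilon$, final states $\{s\in S\mid L(s)=1\}$, and the maps $\varrho$ and $\delta$. Its number $k$ of registers is the largest symbol occurring in $S$. By construction,

$$[\delta(s,i)]=[s]\cup\{i\}\qquad\text{for all } i\in[s]\cup\{\varrho(s)\}. \tag{2}$$

In particular $\varrho(s)\le k$. For the remaining $i\in\Sigma_k$, we give $A$ a loop at $s$, which is not recorded in the data. Thus $A$ is a simple DFMA.

**LEMMA 3.2.** *On sound data, BUILD halts and leaves the data sound.*

PROOF. Only the appending of a string $si$ can affect soundness. Conditions (a) and (b) hold trivially for the new entry. Let $[s]=\Sigma_h$. By (a) and (1),
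$$\varrho(s)\le\min\{h+1,\;m,\;r+1\}.$$
Hence $[si]=\Sigma_{\max\{h,i\}}$ has the form required in (c). Every earlier entry with this range lies in $D(s,i)$, so it is separated from $si$ by (b). This proves (c), and also shows that $si$ was not already in $S$.

Since $\varrho(si)=1\in[si]$, the new entry is itself an admissible end for each of its transitions. It therefore causes no further appending, and the loop ends. □

### 3.2. The procedure REFUTE and its correctness

Let $(a\ i)$ be the permutation that exchanges $a$ and $i$ and fixes all other symbols. It is the identity if $a=i$.

```
Input: a counterexample w for the hypothesis A.
Rename the symbols of w as 1, 2, ... in order of first occurrence.
s := ε.
Repeat
    Write w = av, where a is a symbol.
    If a ∈ [s], then i := a;  else i := ϱ(s).
    t := δ(s,i);  τ := (a i);  v' := τ(v).
    Test 1: If L(sav) ≠ L(siv'), then
                increase ϱ(s) by 1 and return.
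    Test 2: If L(siv') ≠ L(tv'), then
                add t to D(s,i), make δ(s,i) undefined, and return.
    s := t;  w := v'.
```

*Figure 2: Procedure REFUTE*

For example, let the target accept $\{aba\mid a\ne b\}$. The first hypothesis has states $\varepsilon$ and $1$ and rejects everything. On the counterexample $121$, Test 1 finds $L(121)\ne L(112)$ at $s=1$. So $\varrho(1)$ becomes $2$, and BUILD appends the string $12$. If $121$ is returned again, Test 2 discards the guess $\delta(12,1)=12$, and BUILD appends $121$.

For $s\in S$, let $c_s$ be the configuration of $A$ with state $s$ in which register $j$ holds the symbol $j$ for each $j\in[s]$, and all other registers are empty.

**LEMMA 3.3.** *In each pass of the loop, $A(c_s,av)=A(c_t,v')$.*

PROOF. On reading $a$ in $c_s$, the hypothesis selects register $i$. Thus $c_s\cdot a$ has state $t$, holds $a$ in register $i$, holds $j$ in register $j$ for $j\in[s]\setminus\{i\}$, and is empty elsewhere. Since $a\notin[s]\setminus\{i\}$, the permutation $\tau$ fixes these symbols $j$, and it sends $a$ to $i$. By (2), this means that $\tau(c_s\cdot a)=c_t$. Proposition 2.2(1) now gives
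$$A(c_s,av)=A(c_s\cdot a,\,v)=A(c_t,v').\qquad\square$$

**LEMMA 3.4.** *On sound data and a counterexample, REFUTE returns within $m$ passes and leaves the data sound.*

PROOF. We claim that each pass begins with

$$w\in\Sigma_m^*\qquad\text{and}\qquad A(c_s,w)\ne L(sw). \tag{3}$$

This holds in the first pass, because $c_\varepsilon$ is the initial configuration and, by Proposition 2.2(2), renaming changes neither $A(w)$ nor $L(w)$.

Assume (3). The choice of final states gives $A(c_s,\varepsilon)=L(s)$, so $w$ is nonempty and can be written as $av$. We have $a\le m$, and $i\le m$ by (a), so $v'\in\Sigma_m^*$. If neither test finds a difference, then $L(sav)=L(tv')$. By Lemma 3.3, condition (3) then holds for $t$ and the shorter string $v'$. This proves the claim. As $w$ shrinks and never becomes empty, some test finds a difference within $m$ passes.

If Test 2 does, then $v'$ separates $si$ from $t$, so (b) is preserved.

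If Test 1 does, then $L(s\,av)\ne L(s\,\tau(av))$. By Proposition 2.2(2), $\tau$ moves a symbol of $R(s)$. In particular $a\ne i$, so $a\notin[s]$ and $i=\varrho(s)$. Since $R(s)\subseteq[s]$, the moved symbol must be $i$, that is, $\varrho(s)\in R(s)$. Moreover, $[s]$ is an initial segment of $\Omega$ containing $i$ but not $a$, so $\varrho(s)<a\le m$. Hence (a) still holds after $\varrho(s)$ is increased.

In both cases the other conditions are unaffected. □

### 3.3. The algorithm LEARN and its correctness

```
Initialize the data;  A := BUILD.
While the equivalence query on A returns a counterexample w do
    REFUTE(w);  A := BUILD.
Output A.
```

*Figure 3: Algorithm LEARN*

The algorithm needs no advance information about the target. By Lemmas 3.2 and 3.4, every procedure call halts and the data are always sound. It remains to count the guesses.

**LEMMA 3.5.** *Suppose that, throughout a run, $[s]\cup\{\varrho(s)\}\subseteq\Sigma_\kappa$ for all $s\in S$, and at most $\nu$ entries of $S$ share a range. Then $\|S\|\le\kappa\nu+1$, and the run makes at most $4\kappa^2\nu^2$ equivalence queries.*

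PROOF. By (c), every entry other than $\varepsilon$ has one of the ranges $\Sigma_1,\ldots,\Sigma_\kappa$. This gives the first bound.

Each counterexample increases some $\varrho(s)$ or adds a new member to some $D(s,i)$, and neither change is ever undone. For a given $s$, the former happens at most $\kappa-1$ times. The latter happens at most $\kappa\nu$ times, because $i\le\kappa$ and all members of $D(s,i)$ have range $[si]$. So there are at most $(\kappa\nu+1)(\kappa-1+\kappa\nu)<4\kappa^2\nu^2$ counterexamples. □

**THEOREM 3.6.** *For every target simple DFMA and every choice of counterexamples, LEARN halts and outputs a simple DFMA accepting exactly the target language.*

PROOF. By (a), (c) and (1), we may take $\kappa=r+1$ in Lemma 3.5. Strings over $\Sigma_{r+1}$ lead the target to at most $q(r+2)^r$ configurations, and separated strings lead it to different ones. By (c), we may therefore take $\nu=q(r+2)^r$. Hence only finitely many equivalence queries are made, and the last one confirms the output. □

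**THEOREM 3.7.** *Let $m$ be the greatest length of a counterexample in the run ($m=1$ if there is none). Let $n$ be the number of states of the minimum DFA for the target language restricted to an alphabet of $m$ symbols. Then LEARN makes $O(m^2n^2)$ equivalence queries and $O(m^3n^2)$ membership queries, and runs in time $O(m^4n^3)$.*

PROOF. By Proposition 2.2(2), we may assume that the alphabet is $\Sigma_m$. By (a) and (c), we may take $\kappa=m$ in Lemma 3.5. Separated strings over $\Sigma_m$ lead the DFA to different states, so we may take $\nu=n$. Thus there are $O(m^2n^2)$ rounds, and $\|S\|\le mn+1$. Since $S$ is prefix-closed, its entries have length at most $mn$.

Name each state by its position in $S$, and store with it the size of its range and its value under $L$. In one round:

- finding the undefined transitions and writing the hypothesis take time $O(m^2n)$;
- renaming the counterexample takes time $O(m^2)$;
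- REFUTE makes at most $m$ passes, each forming and querying three strings of length $O(mn)$.

This is $O(m^2n)$ per round and $O(m^4n^3)$ in total.

Over the whole run, BUILD assigns a value to $\delta$ once for each of at most $m\|S\|$ pairs $(s,i)$, and at most once more per counterexample. Each of these $O(m^2n^2)$ assignments takes time $O(mn)$: it marks the members of $D(s,i)$, scans $S$, and possibly creates one entry with one membership query. The stated bounds follow. □

Theorems 3.6 and 3.7 imply Theorems 3.16 and 3.17 of Sakamoto (1998).

## 4. Concluding remarks

Our proof never infers equivalence over $\Omega$ from agreement over a finite alphabet. The original proof does so through its Theorem 3.13, which asserts that simple DFMAs with at most $k$ registers are equivalent once they agree over $k$ symbols. As printed, that assertion is false.

To see this, take two registers and the transitions $\delta(q_0,1)=q_1$, $\delta(q_1,2)=q_2$ and $\delta(q_2,1)=q_3$. Let all other transitions lead to a sink, let $q_3$ be the only final state, and put $\varrho(q_0)=1$ and $\varrho(q_1)=2$. With $\varrho(q_2)=2$ the language is $\{aba\mid a\ne b\}$. With $\varrho(q_2)=1$ it is $\{abc\mid a\ne b,\ b\ne c\}$. These languages agree over any two symbols but differ on $123$. So the behaviour over $k$ symbols need not reveal which register may be overwritten. In our algorithm, Test 1 obtains this information from the counterexamples.

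The simplification has a price. Our hypotheses need not be minimal, and we allow $O(m^2n^2)$ counterexamples, whereas the proof of Sakamoto's time bound counts at most $mn$. Also, as in his theorem, $n$ measures a DFA and not the target itself. We do not claim a running time polynomial in $q$, $r$ and $m$ jointly.
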